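\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\PF}{\Psi_{\mathrm F}}
\newcommand{\PP}{\Psi_{\mathrm P}}
\newcommand{\CG}{\mathcal{C}_{\mathrm G}}

\begin{document}
\title{Near-Optimal Slot-by-Slot Channel Acquisition in Zero-Forcing MU-MIMO in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multiuser multiple-input-multiple-output (MU-MIMO) downlink has to divide its slots between pilots and data, and the channels of its users expire at different times. The GAP-rule of Jiang, Zhou and Niu is throughput-optimal for this problem only within a particular frame design, and it needs a genie and an exponential search. In this paper, all three restrictions are removed for large arrays, at an arbitrarily small loss of throughput. We consider $M$ antennas, $N$ users, i.i.d.\ Rayleigh block fading with arbitrary but known block lengths and offsets, noiseless pilots, and zero-forcing or space-time coded transmission. For every fixed $\epsilon>0$, a causal scheme with running time polynomial in $N$ is proved to stabilize a $1-\epsilon$ fraction of the rate region of all slot-by-slot schedules that do not depend on the fading. When $\log N=o(M)$, this region is asymptotically as large as that of all genie-aided slot-by-slot policies. The frame design itself is shown to lose a factor $(1+o(1))\log N/\log\log N$ in the worst case. Since the near-optimal scheme has very large constants, a simple scheme is also analyzed. For long blocks its guarantee approaches the fraction $e/4$ of the slot-by-slot region.
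\end{abstract}

\section{Introduction}
A base station (BS) with many antennas can serve many users in the same channel use, provided that it knows their channels. In time-division duplex systems, this channel state information (CSI) comes from uplink pilots. Each pilot takes a channel use away from data, and the CSI it delivers expires when the fading block of that user ends. When the users are numerous and move at different speeds, the BS must therefore decide whom to train, and when.

Jiang, Zhou and Niu \cite{JZN} posed this dynamic channel acquisition (DCA) problem as one of queue stability. Their main theorem states that a max-weight rule, the GAP-rule, is throughput-optimal. It has three limitations, all noted in \cite{JZN}. First, a genie must reveal the channels before they are estimated. Second, the rule searches over all user sets. Third, optimality holds only among policies that retrain all scheduled users in frames as short as the shortest block among them. The slot-by-slot design was left open, because its decisions are coupled through the CSI that remains valid. The practical scheme of \cite{JZN} is supported by simulations only.

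Later work has treated several related problems. Destounis \emph{et al.} \cite{Destounis} derive stability regions of centralized and contention-based training policies for zero-forcing, with all active users trained in a common slot. Karaca \cite{Karaca} combines Lyapunov optimization with channel hardening to allocate a fixed pool of pilots under a reconfiguration cost. Retraining slow users less often is studied in \cite{Abboud,Hajri,Deng17,Deng19}. Among these, \cite{Hajri,Deng17,Deng19} maximize the sum rate under channel aging on a common frame grid, through decision processes and their approximations or convex relaxations. Fadel and Nosratinia \cite{Fadel} obtain degrees-of-freedom gains from unequal coherence times by superposing pilots and data, a technique outside the class considered here. To our knowledge, no earlier polynomial-time scheme is guaranteed to approach the slot-by-slot optimum for arbitrary block lengths.

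In this paper, we give such a scheme. We keep the physical layer of \cite{JZN}: i.i.d.\ Rayleigh block fading, perfect CSI from one pilot, and zero-forcing (ZF) or space-time coding (STC). The BS is assumed to know the block boundaries. The contributions are as follows.
\begin{itemize}
\item We propose the slot-by-slot DCA (S-DCA) scheme. It is causal and stabilizes a $1-\epsilon$ fraction of the region of all fading-independent slot-by-slot schedules. Its running time is polynomial in $N$, with an exponent that does not depend on $\epsilon$ (Theorem~\ref{th:main}).
\item If $M\ge C\epsilon^{-11}\log(N/\epsilon)$, the same scheme stabilizes a $1-2\epsilon$ fraction of everything that a genie-aided policy can stabilize, with no frame restriction (Theorem~\ref{th:genie} and Corollary~\ref{co:genie}). A condition of the type $\log N=o(M)$ is necessary for this.
\item The worst-case loss of the frame design is $(1+o(1))\log N/\log\log N$ (Theorem~\ref{th:frame}). Hence S-DCA can outperform the region of the GAP-rule by an unbounded factor.
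\item A simple persistent-set scheme, using $O(N^2)$ operations per slot, achieves a fraction $(1-\epsilon)(e/4)(1-1/T_{\min})^2$ of the slot-by-slot region, where $T_{\min}$ is the shortest block length above one (Theorem~\ref{th:pss}).
\end{itemize}

Several tools are borrowed. The drift argument follows \cite{TE,Neely}, and dynamic programming on a shifted hierarchy of cells follows \cite{HM,Arora}. We also use Hall's theorem, Gaussian concentration of spectral functionals as in \cite{GZ}, knapsack rounding \cite{IK}, and two classical facts on intervals: minimal covers have overlap two, and Riesz's rising-sun lemma.

Section~\ref{sec:model} defines the model and the rate regions, and Section~\ref{sec:mot} gives a motivating example. S-DCA and its guarantees are presented in Section~\ref{sec:sdca}, and the persistent-set scheme in Section~\ref{sec:pss}. Section~\ref{sec:num} evaluates some examples, and Section~\ref{sec:con} concludes. Vectors and matrices are boldface, logarithms are natural, $x^+=\max(x,0)$, and $w(S)=\sum_{n\in S}w_n$.

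\section{System Model and Preliminaries}\label{sec:model}
An $M$-antenna BS serves $N\ge2$ single-antenna users with total power $P$ and unit noise variance. The blocks of user $n$ are the slot intervals $[o_n+iT_n,\,o_n+(i+1)T_n)$, $i\in\mathbb Z$. The integers $T_n\ge1$ and $o_n$ are arbitrary and known to the BS. The channel $\bm h_n\sim\mathcal{CN}(\bm0,\bm I_M)$ is constant in each block and independent across blocks and users. Write $T_{\max}=\max_nT_n$ and $\mathcal N_2=\{n:T_n\ge2\}$.

Each slot carries the pilot of one user, carries data, or is idle. A user is \emph{valid} at slot $t$ if it sent a pilot in an earlier slot of its current block. The valid set is denoted by $V_t\subseteq\mathcal N_2$. In a data slot, the BS either serves any one user $n$ by STC, or serves a set $S\subseteq V_t$ with $|S|\le M$ by ZF. As in \cite{JZN}, the rates per served user are
\begin{equation}
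R_n^{\rm STC}=\log\Big(1+\frac{P\|\bm h_n\|^2}{M}\Big),\qquad
R_S=\log\Big(1+\frac P{\tau_S}\Big),\quad \tau_S=\tr(\bm H_S\bm H_S^\dag)^{-1},
\end{equation}
where $\bm H_S$ has rows $\bm h_n^\dag$, $n\in S$. Let $r_0=\E R_n^{\rm STC}$, and let $r_k=\E R_S$ for $|S|=k\le\min(M,N)$.

It is standard that $\tau_S=\sum_{n\in S}1/d_{n,S}$, where $d_{n,S}\sim\mathrm{Gamma}(M-k+1,1)$ is the squared distance of $\bm h_n$ from the span of the other channels in $S$. Thus $R_S$ decreases when $S$ grows, $r_1\ge r_2\ge\cdots$, and $r_1\ge r_0$. Moreover, $\E\tau_S=k/(M-k)$ for $k<M$, and $1/\tau_S\le k^{-2}\sum_{n\in S}d_{n,S}$. Jensen's inequality gives
\begin{equation}\label{eq:rk}
\log\Big(1+\frac{P(M-k)}k\Big)\le r_k\le\log\Big(1+\frac{PM}k\Big),\qquad r_0\ge\log\Big(1+\frac{P(M-1)}M\Big).
\end{equation}

The queues start from a fixed finite state and evolve as $Q_n(t+1)=(Q_n(t)-\mu_n(t))^++a_n(t)$, where $\mu_n(t)$ is the allocated rate. The arrival vectors are i.i.d.\ over time and independent of the channels, with mean $\bm\lambda$ and $0\le a_n(t)\le A_{\max}$. The system is \emph{stable} if $\limsup_t t^{-1}\sum_{s<t}\E\|\bm Q(s)\|_1<\infty$.

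For weights $\bm w\ge\bm0$, the best mean weighted rate of a data slot with valid set $V$ is
\begin{equation}
F(V)=\max\Big\{r_0\max_{1\le n\le N}w_n,\ \max_{\emptyset\ne S\subseteq V,\,|S|\le M}r_{|S|}w(S)\Big\}.
\end{equation}
The function $F$ is monotone and subadditive. A \emph{schedule} is a deterministic sequence of admissible actions. With $\mathcal D$ denoting its set of data slots, put
\begin{equation}
\Psi(\bm w)=\limsup_{t\to\infty}\frac1t\max_{\text{schedules}}\ \sum_{s\in\mathcal D,\,s<t}F(V_s).
\end{equation}

\begin{defn}(\emph{Rate Regions})
\begin{itemize}
\item The \emph{slot-by-slot region} is $\mathcal C=\{\bm\lambda\ge\bm0:\bm w\cdot\bm\lambda\le\Psi(\bm w)\ \forall\bm w\ge\bm0\}$. It contains the long-run mean rates of every schedule, or random mixture of schedules, chosen independently of the fading.
\item The \emph{genie-aided region} $\CG$ consists of all $\bm\lambda$ stabilized by some policy whose admissible actions may depend on all past, present and future channels and arrivals. As in \cite{JZN}, such a policy still pays for its pilots.
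\item A \emph{frame rule} observes fresh channels of all users. It then uses STC for one user, or serves a set $S$ at rate $R_S$ during a fraction $1-|S|/T(S)\ge0$ of the frame, where $T(S)=\min_{n\in S}T_n$. The \emph{frame region} $\mathcal R$ is the closure of the set of $\bm\lambda\ge\bm0$ dominated by the mean per-slot service of a randomized frame rule.
\end{itemize}
\end{defn}

The region $\mathcal R$ is the benchmark used in the proof of \cite[Theorem 1]{JZN}, except that we also allow frames with a single trained user. This can only enlarge it.

Call $\ell(S)=\sum_{n\in S}1/T_n$ the \emph{load} of $S$. The \emph{persistent schedule} of $S\subseteq\mathcal N_2$ sends a pilot whenever some member of $S$ is not valid, and sends data otherwise. It uses at most one pilot per block. Any $t$ consecutive slots therefore contain at least
\begin{equation}\label{eq:pers}
t(1-\ell(S))-2N
\end{equation}
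data slots, in each of which all of $S$ is valid. With $S$ ranging over nonempty sets of size at most $M$, define
\begin{align}
\PF(\bm w)&=\max\Big\{F(\emptyset),\ \max_S\big(1-|S|/T(S)\big)r_{|S|}w(S)\Big\},\\
\PP(\bm w)&=\max\Big\{F(\emptyset),\ \max_S\big(1-\ell(S)\big)r_{|S|}w(S)\Big\}.\label{eq:PP}
\end{align}
Since $\ell(S)\le|S|/T(S)$, we have by \eqref{eq:pers}
\begin{equation}\label{eq:chain}
r_0\|\bm w\|_1/N\le\PF(\bm w)\le\PP(\bm w)\le\Psi(\bm w).
\end{equation}

\section{Motivations}\label{sec:mot}
Both inequalities on the right of \eqref{eq:chain} can be strict. Fix an integer $B\ge4$. For $j=1,\dots,B$, let class $j$ consist of $B^{j-1}$ users with $T_n=B^j$, $o_n=0$ and $w_n=B^{-j}$. Let $M\to\infty$, so that $r_k/r_1\to1$ for $k\ge1$ and $r_0/r_1\to0$, and measure rates in units of $r_1$.

Consider a frame whose fastest class is $j$, and put $x=|S|/B^j$. Its weighted rate is at most $(1-x)x$ if $x\le1/B$, and at most $(1-x)\big(1/B+(x-1/B)/B\big)$ otherwise. Both bounds peak at $x=1/B$, which corresponds to serving one whole class. Hence $\PF=(1-1/B)/B$.

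A persistent set does better. Here $w(S)=\ell(S)$, so $\PP\le1/4$, with equality for even $B$.

Now let the pilots be nested. Each block of class $B$ consists of $B$ blocks of class $B-1$. Spend the first of these on training class $B$, and proceed recursively in the others. A fraction $(1-1/B)^B$ of the slots then carries data to all users, whose total weight is one. Thus
\begin{equation}\label{eq:nest}
\Psi\ge(1-1/B)^B\to1/e\qquad(B\to\infty).
\end{equation}
The gain arises because fast users need no pilots while slow users are being trained. A near-optimal scheduler must therefore coordinate pilots across all time scales, and it must do so for blocks that are not aligned.

\section{Slot-by-Slot Dynamic Channel Acquisition}\label{sec:sdca}
In this section, we specify S-DCA and state its guarantee. We then compare it with genie-aided policies and with frame rules.

\subsection{The Planning Problem}
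Fix $\epsilon\in(0,1)$, and let
\begin{equation}
q=\lceil1400/\epsilon\rceil,\qquad L=4qN^2.
\end{equation}
Time is divided into \emph{epochs} of $L$ slots. Epoch $i$ uses the weights $\bm w^{(i)}=\bm Q(iL-T_{\max})$, with $\bm Q(t)=\bm Q(0)$ for $t<0$. The lag makes these weights independent of the channels in the epoch.

Number the slots of an epoch $0,\dots,L-1$, and cut all blocks to the epoch. A block is then an interval $[s,f)$ with \emph{end point} $f\le L$, and it inherits the weight of its user. A \emph{plan} is a schedule for the epoch that starts with no valid user. Its \emph{value} is $\sum_{t\in\mathcal D}F(V_t)$.

A direct dynamic program would need $2^N$ states for the valid set. The next lemma replaces this set by very few additive counters.

\begin{lemma}\label{le:sketch}(\emph{Counters})
Let $\kappa=2(1+\log_2N)$. There are $m=O(q^4\log\kappa)$ explicit nondecreasing functions $\psi_1,\dots,\psi_m:\mathbb R_+\to\mathbb R_+$ and an explicit nondecreasing function $\Phi:\mathbb R_+^m\to\mathbb R_+$ with the following properties. If $z_i(V)=\sum_{n\in V}\psi_i(w_n)$, then
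\begin{align}
|\Phi(\bm z(V))-\min(F(V),q)|&\le1/q\quad\text{for all }V,\label{eq:sk1}\\
|\Phi(\bm z)-\Phi(\bm z')|&\le\max_i|\min(z_i,q)-\min(z_i',q)|\quad\text{for all }\bm z,\bm z'.\label{eq:sk2}
\end{align}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{ap:sketch}.\end{IEEEproof}

\subsection{The S-DCA Scheme}
Put $F_{\max}=F(\mathcal N_2)$ and
\begin{equation}
\Gamma=2(q+3)mq^2,\qquad K=(q\Gamma)^q,\qquad \mathcal A=\{0\}\cup\big\{\lceil(1+q^{-2})^i\rceil\le N:i=0,1,\dots\big\}.
\end{equation}
If $\bm w=\bm0$, any plan will do. Otherwise, Steps 1--3 are run for every choice of $(\rho,\sigma,u)$.
\begin{itemize}
\item Step 1) Scale and cells.

Choose $\rho\in\{2^{-i}F_{\max}:0\le i\le\log_2(4N)\}$ and divide all weights by $\rho$. Choose $\sigma\in\{1,\dots,q\}$. Set $g_0=1$ and $g_j=(q\Gamma)^\sigma K^{j-1}$ for $j\ge1$, and let $J$ be the least index with $g_J>L$. Choose $u\in\{0,\dots,g_J-1\}$.

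For $j\le J$, the \emph{$j$-cells} are the nonempty intersections of $\{0,\dots,L\}$ with the intervals $[u+ig_j,u+(i+1)g_j)$, $i\in\mathbb Z$. The whole set is the only $(J+1)$-cell. The cells form a tree in which each node has at most $K$ children, ordered from left to right.

\item Step 2) Tables.

A \emph{table} $x$ for a cell $I$ assigns a number $x(X,Y)\in\mathcal A$ to each pair of children $X<Y$ of $I$. The \emph{pool} of $(X,Y)$ consists of the blocks that contain $X$ and have their end point in $Y$.

For each $Y$, go through $X<Y$ from left to right. Select the $x(X,Y)$ heaviest blocks of the pool that have not been selected yet, or all of them if fewer remain. A block selected at $(X,Y)$ will have its pilot in $X$, and it is \emph{credited} in every child $Z$ with $X<Z<Y$. Let $\bm z_x(Z)$ be the counter vector of the blocks credited in $Z$.

\item Step 3) Recursion.

Let $[\bm z]$ be obtained by capping each coordinate at $q$ and rounding it down to a multiple of $1/(q(J+1))$. The state $(I,\bm z,b)$ means that cell $I$ inherits the counters $\bm z$ and must reserve $b$ slots for pilots requested by its ancestors.

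At a leaf $t<L$, set $G(t,\bm z,0)=\Phi(\bm z)$ and $G(t,\bm z,1)=0$. Set $G(L,\bm z,0)=0$. All other leaf values are $-\infty$. For the remaining cells, compute
\begin{equation}\label{eq:dp}
G(I,\bm z,b)=\max_x\ \max_{\sum_Xb_X=b}\ \sum_XG\Big(X,\ [\bm z+\bm z_x(X)],\ b_X+\sum_{Y>X}x(X,Y)\Big),
\end{equation}
where $X$ ranges over the children of $I$ and the $b_X$ are nonnegative integers.

Trace an optimal solution from the root state with $\bm z=\bm0$ and $b=0$, passing the pilot requests down according to the $b_X$. A leaf with one request carries that pilot, or is idle if the request has no block. All other slots carry data.

\item Step 4) Output.

Execute the plan of largest value among those found. In each data slot, use an action attaining $F(V_t)$.
\end{itemize}

\begin{theorem}\label{th:main}(\emph{Near-Optimality of S-DCA})
For every $\epsilon\in(0,1)$ and all $M$, $N$, $P$, $(T_n)$ and $(o_n)$, S-DCA stabilizes every $\bm\lambda\in(1-\epsilon)\mathcal C$. Its decisions use only past queue lengths, the block boundaries and the numbers $r_k$. They require at most $c(\epsilon)N^9$ arithmetic operations per epoch, where $c(\epsilon)$ depends only on $\epsilon$.
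\end{theorem}
\begin{IEEEproof}
An optimal plan is transformed, at a small loss, into one represented in \eqref{eq:dp}. A drift argument then gives stability. See Appendix~\ref{ap:main}.
\end{IEEEproof}

\begin{remark}
The operation count does not depend on $M$ or on the block lengths. It excludes computing the ZF precoder and the table of $r_k$. The constant $c(\epsilon)$ is enormous, so Theorem~\ref{th:main} is a statement about complexity and not a recommendation for implementation. The backlog bound in the proof depends on the least common multiple of the $T_n$, and we make no claim of small delay.
\end{remark}

\subsection{Comparison with Genie-Aided Policies}
Theorem~\ref{th:main} compares S-DCA with schedules that ignore the fading. For large arrays this is no real restriction.

\begin{theorem}\label{th:genie}(\emph{Value of the Genie})
There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1/2)$ and
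\begin{equation}\label{eq:M}
M\ge C\epsilon^{-11}\log(N/\epsilon).
\end{equation}
Then, for all $P$, $(T_n)$, $(o_n)$ and $\bm w\ge\bm0$, every $\bm\lambda\in\CG$ satisfies $\bm w\cdot\bm\lambda\le(1+\epsilon)\Psi(\bm w)$, and every $\bm\lambda\in\mathcal R$ satisfies $\bm w\cdot\bm\lambda\le(1+\epsilon)\PF(\bm w)$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:genie}.\end{IEEEproof}

By \eqref{eq:chain}, both regions lie in $(1+\epsilon)\mathcal C$. Theorem~\ref{th:main} then yields the following strengthening of \cite[Theorem 1]{JZN}, up to the factor $1-2\epsilon$.

\begin{corollary}\label{co:genie}(\emph{No Genie, No Frames, Polynomial Time})
If $\epsilon\in(0,1/2)$ and \eqref{eq:M} holds, S-DCA stabilizes every $\bm\lambda\in(1-2\epsilon)(\CG\cup\mathcal R)$.
\end{corollary}

\begin{remark}
Neither the loss nor a condition on $M$ can be dropped. Let all $T_n=1$, so that only STC is possible. A causal policy has sum rate at most $r_0\le\log(1+P)$. A genie achieves $\E\log(1+P\max_n\|\bm h_n\|^2/M)$, which exceeds $r_0$. If $N\ge e^{cM}$ for a fixed $c>0$, Cram\'er's theorem gives a $\delta>0$ such that $\max_n\|\bm h_n\|^2\ge(1+\delta)M$ with probability tending to one as $M\to\infty$. At fixed $P$, the ratio of the two rates then stays away from one. The exponent $11$ in \eqref{eq:M} has not been optimized.
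\end{remark}

\subsection{The Cost of the Frame Design}
\begin{theorem}\label{th:frame}(\emph{Worst-Case Loss of Frames})
Let $\gamma_N$ be the infimum of all $\gamma$ such that $\mathcal C\subseteq\gamma\mathcal R$ in every system with $N$ users, for all $M$, $P$, $(T_n)$ and $(o_n)$. Then
\begin{equation}
\gamma_N=(1+o(1))\frac{\log N}{\log\log N}\qquad(N\to\infty).
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:frame}.\end{IEEEproof}

\begin{remark}
The lower bound uses a large $M$ and widely spread block lengths. It holds although frame rules are given a genie and fresh channels at the start of every frame, whereas S-DCA has neither.
\end{remark}

\section{Persistent-Set Scheduling Scheme (PSS)}\label{sec:pss}
A far simpler scheme results if one persistent set is used per epoch. Training each user once per block is not new; it appears in the motivating example of \cite{JZN} and in \cite{Abboud}. Our contribution is its guarantee against all slot-by-slot schedules.

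PSS uses the epochs and weights of S-DCA. If $\mathcal N_2=\emptyset$, STC is the only option, so assume otherwise. Let $T_{\min}=\min_{n\in\mathcal N_2}T_n$ and $w^*=\max_{n\in\mathcal N_2}w_n$. If $w^*=0$, PSS uses STC for the heaviest user. Otherwise it proceeds as follows.
\begin{itemize}
\item Step 1) Round the weights of $\mathcal N_2$ down to multiples of $w^*/(qN)$.
\item Step 2) By the knapsack recursion, find a set of least load for each cardinality and each total rounded weight.
\item Step 3) Among these sets and STC, take the best choice for \eqref{eq:PP}. Run its persistent schedule, or STC, throughout the epoch.
\end{itemize}

\begin{theorem}\label{th:pss}(\emph{Guarantee of PSS})
PSS uses $O(N^2)$ operations per slot, averaged over an epoch. It stabilizes every $\bm\lambda$ with $\bm w\cdot\bm\lambda\le(1-\epsilon)\PP(\bm w)$ for all $\bm w\ge\bm0$. In every system,
\begin{equation}\label{eq:e4}
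\PP(\bm w)\ge\frac e4\Big(1-\frac1{T_{\min}}\Big)^2\Psi(\bm w),
\end{equation}
and the constant $e/4$ in \eqref{eq:e4} cannot be increased. In particular, PSS stabilizes $(1-\epsilon)(e/4)(1-1/T_{\min})^2\mathcal C$. Under the conditions of Theorem~\ref{th:genie}, it also stabilizes $(1-2\epsilon)\mathcal R$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{ap:pss}.\end{IEEEproof}

\section{Numerical Results}\label{sec:num}
Table~\ref{tab} lists weighted rates in units of $r_1$ as $M\to\infty$. The entries are computed from the formulas above, not simulated. The last column is a lower bound on $\Psi$ given by an explicit schedule.

The first row uses the block lengths $(100,100,100,5,5)$ of \cite{JZN}, with aligned blocks and unit weights. The best frame serves the three slow users, and the best persistent set adds one fast user. The explicit schedule omits that fast user in the one short block where the slow users are trained. With only two classes, the gains are modest.

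The other rows use the example of Section~\ref{sec:mot}. There the gain over frames is already at least $27/16$ with $85$ users, and it grows without bound.

\begin{table}[h]
\caption{Weighted rates in units of $r_1$}\label{tab}
\centering
\begin{tabular}{lcccc}
\hline
System & $N$ & Frames $\PF$ & Persistent sets $\PP$ & Slot-by-slot\\
\hline
Two classes & 5 & 2.91 & 3.08 & $\ge3.10$\\
$B=4$ & 85 & 0.188 & 0.25 & $\ge0.316$\\
$B=6$ & 9331 & 0.139 & 0.25 & $\ge0.334$\\
$B\to\infty$, $B$ even & $\infty$ & 0 & 0.25 & $\ge1/e$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}
For ZF downlinks with i.i.d.\ Rayleigh fading and known block boundaries, the slot-by-slot region can be approached by a causal polynomial-time scheme. When $\log N=o(M)$, a genie adds asymptotically nothing to this region. Common frames can lose a factor of $\log N/\log\log N$, whereas persistent sets lose only a constant factor.

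It remains open whether the running time can be made polynomial in $1/\epsilon$ as well, and whether the best fading-adaptive causal policy can be approached efficiently for small arrays. Unequal path losses and noisy pilots are also not covered.

\appendices
\section{Proof of Lemma~\ref{le:sketch}}\label{ap:sketch}
Let $W_k(V)$ be the sum of the $k$ largest weights in $V$, padded with zeros. Then $F(V)=\max\{F(\emptyset),\max_kr_kW_k(V)\}$. We first show that few values of $k$ matter.

Put $k_0=\max\{1,\min(N,\lfloor M/2\rfloor,\lfloor PM\rfloor)\}$. We claim that
\begin{equation}\label{eq:spread}
r_1\le\kappa r_{k_0},\qquad kr_k\le3k_0r_{k_0}\quad\text{for }k_0<k\le\min(M,N).
\end{equation}
The first bound is trivial if $k_0=1$. Otherwise $k_0\le M/2$ and $y=\log(1+PM/k_0)\ge\log2$. By \eqref{eq:rk}, $r_{k_0}\ge y/2$ and $r_1\le y+\log k_0$, which proves it.

For the second bound, the existence of such a $k$ implies $k_0<N$ and $k_0\le M/2$. Hence $k_0\ge\lfloor M/2\rfloor$ or $k_0\ge\lfloor PM\rfloor$. In the first case $k\le3k_0$ and $r_k\le r_{k_0}$. In the second case $PM\le2k_0$, so
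\[
k_0r_{k_0}\ge k_0\log\Big(1+\frac{PM}{2k_0}\Big)\ge\frac{\log2}2PM\ge\frac{kr_k}3 .
\]

Group the indices $k\le k_0$ into classes in which $r_k$ varies by a factor at most $1+q^{-2}$, and keep the largest index of each class. In particular, $k_0$ is kept. Group the indices $k>k_0$ with $kr_k>k_0r_{k_0}$ in the same way according to $kr_k$, and keep the smallest index of each class. By \eqref{eq:spread}, the set $\mathcal K$ of kept indices has size $O(q^2\log\kappa)$.

Now $W_k$ is nondecreasing in $k$ and $W_k/k$ is nonincreasing. So each $r_kW_k$ is at most $1+q^{-2}$ times the corresponding term of its representative, where $k_0$ represents the ungrouped indices. The function $\hat F$ obtained by restricting $k$ to $\mathcal K$ thus satisfies $(1-q^{-2})F\le\hat F\le F$, and
\[
\min(F,q)-1/q\le\min(\hat F,q)\le\min(F,q).
\]

Next we use the identity
\begin{equation}\label{eq:topk}
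r_kW_k(V)=\min_{\theta\ge0}\Big\{\theta+\sum_{n\in V}(r_kw_n-\theta/k)^+\Big\},
\end{equation}
in which the minimum is attained when $\theta/(kr_k)$ is the $k$-th largest weight. For $k\in\mathcal K$ and $0\le i\le q^2$, define
\[
\psi_{k,i}(w)=\Big(r_kw-\frac i{qk}\Big)^+,\qquad
\Phi(\bm z)=\min\Big\{q,\ \max\Big\{F(\emptyset),\ \max_{k\in\mathcal K}\min_i\Big(\frac iq+z_{k,i}\Big)\Big\}\Big\}.
\]
If the minimum in \eqref{eq:topk} is at most $q$, then so is the minimizing $\theta$. Rounding $\theta$ up to a multiple of $1/q$ raises the expression by at most $1/q$. Hence $\min(\hat F,q)\le\Phi(\bm z(V))\le\min(\hat F,q)+1/q$, which gives \eqref{eq:sk1}. Finally, $\Phi$ is $1$-Lipschitz in the maximum norm and is unchanged when the coordinates are capped at $q$. This gives \eqref{eq:sk2}.

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}
\subsection{Three Lemmas}
Fix an epoch and $\bm w\ne\bm0$. Let $\OPT$ be the largest value of a plan, and $\rho^*=\OPT/L$. Let $U^*$ be the largest value when any subset of $\mathcal N_2$ may be valid at the start of the epoch.

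\begin{lemma}\label{le:basic}
We have $F_{\max}/(4N)\le\rho^*\le F_{\max}$ and $U^*\le(1+1/q)\OPT$. Moreover, every plan satisfies $\sum_{t<L}F(V_t)^2\le(36\rho^*)^2L$.
\end{lemma}
\begin{IEEEproof}
If $\ell(S)\le1/2$, the persistent schedule of $S$ has at least $L/4$ data slots by \eqref{eq:pers}, so $F(S)\le4\rho^*$. This applies to the empty set and to each single user of $\mathcal N_2$. Subadditivity gives $F_{\max}\le4N\rho^*$, and $\rho^*\le F_{\max}$ is clear.

Take a schedule attaining $U^*$, and discard the data in its first $N$ slots. At most $N$ users are valid at slot $N$. For those trained in $[0,N)$, keep one pilot each. The others were valid from the start, and we train them in the remaining slots of $[0,N)$. The valid sets from slot $N$ on are unchanged. The loss is at most $NF_{\max}\le4N^2\rho^*=\OPT/q$.

For the last claim, split $V\subseteq\mathcal N_2$ into singletons, and repeatedly merge two parts of load at most $1/4$. This leaves at most $1+4\ell(V)$ parts, each of load at most $1/2$. Hence
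\begin{equation}\label{eq:Fload}
F(V)\le4\rho^*(1+4\ell(V)).
\end{equation}
For a pilot in slot $p$, let $T^{(p)}$ be the block length $T_n$ of its user, and let $I_p$ be the rest of the block after $p$. Then
\[
\sum_t\ell(V_t)^2\le\sum_{p,p'}\frac{|I_p\cap I_{p'}|}{T^{(p)}T^{(p')}}
\le2\sum_p\frac{\#\{p':T^{(p')}\le T^{(p)},\ I_p\cap I_{p'}\ne\emptyset\}}{T^{(p)}}\le4L,
\]
because each $p'$ counted has $|p-p'|<T^{(p)}$. Now apply the triangle inequality in $\ell^2$ to \eqref{eq:Fload}.
\end{IEEEproof}

\begin{lemma}\label{le:cover}
Let $I_1,I_2,\dots$ be finitely many intervals in $[0,L)$ with masses $c_i\ge0$. Let $I_i'\subseteq I_i$ satisfy $|I_i\setminus I_i'|\le\delta|I_i|$. If $z=\sum_ic_i\bm1_{I_i}$ and $z'=\sum_ic_i\bm1_{I_i'}$, then
\[
\sum_t\big(\min(z(t),q)-\min(z'(t),q)\big)\le2\delta qL.
\]
\end{lemma}
\begin{IEEEproof}
Choose masses $\bar c_i\in[0,c_i]$ of least total such that $\bar z=\sum_i\bar c_i\bm1_{I_i}\ge\min(z,q)$ everywhere. Suppose $\bar z(t)>2q$. Among the intervals through $t$, retain mass $q$ that reaches furthest left and mass $q$ that reaches furthest right, and delete the rest. Every slot that loses mass is still covered by mass at least $q$. This contradicts minimality, so $\bar z\le2q$.

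Since $z'\ge\bar z-\sum_i\bar c_i\bm1_{I_i\setminus I_i'}$, the sum in the lemma is at most $\sum_i\bar c_i|I_i\setminus I_i'|\le\delta\sum_t\bar z(t)\le2\delta qL$.
\end{IEEEproof}

\begin{lemma}\label{le:drift}
Suppose that the plan of epoch $i$ is a function of $i$ and $\bm w^{(i)}$, with value at least $U_i(\bm w^{(i)})$. Suppose that the functions $U_i$ are Lipschitz and have period $\Pi$ in $i$. If, for some $\delta>0$,
\[
\frac1{\Pi L}\sum_{i=0}^{\Pi-1}U_i(\bm w)\ge\bm w\cdot\bm\lambda+\delta\|\bm w\|_1\quad\text{for all }\bm w\ge\bm0,
\]
then the system is stable.
\end{lemma}
\begin{IEEEproof}
The variable $\xi(t)=A_{\max}+\log(1+P\max_n\|\bm h_n(t)\|^2)$ bounds $a_n(t)+\mu_n(t)$. Its second moment is finite and does not depend on $t$. We have
\[
\tfrac12\|\bm Q(t+1)\|_2^2-\tfrac12\|\bm Q(t)\|_2^2\le\tfrac N2\xi(t)^2+\bm Q(t)\cdot(\bm a(t)-\bm\mu(t)).
\]
Sum this over $t\in[s,s+\Pi L)$, where $s$ is a multiple of $\Pi L$, and put $\bm w=\bm Q(s-T_{\max})$. The differences $\bm Q(t)-\bm w$ and $\bm w^{(i)}-\bm w$ have second moments bounded uniformly in $s$. By the Cauchy--Schwarz inequality, we may thus replace $\bm Q(t)\cdot\bm a(t)$ by $\bm w\cdot\bm a(t)$, and $\bm Q(t)\cdot\bm\mu(t)$ by $\bm w^{(i)}\cdot\bm\mu(t)$, at a bounded expected cost.

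The vector $\bm w^{(i)}$ depends only on slots before $iL-T_{\max}$, so it is independent of the channels in epoch $i$. The conditional mean of the weighted service in that epoch is therefore the value of the plan. This is at least $U_i(\bm w^{(i)})$, which differs from $U_i(\bm w)$ by a bounded amount in expectation. Hence the expected increase of $\frac12\|\bm Q\|_2^2$ over the period is at most $B_0-\delta\Pi L\,\E\|\bm w\|_1$, for a constant $B_0$.

Telescoping bounds the average of $\E\|\bm Q(s-T_{\max})\|_1$ over the periods. The queues change by a bounded expected amount within a period, so the system is stable.
\end{IEEEproof}

\subsection{The Recursion Produces a Valid Plan}
By Lemma~\ref{le:basic}, some choice in Step 1 has $\rho^*\le\rho\le2\rho^*$. We fix it, so that after scaling
\begin{equation}\label{eq:norm}
L/2\le\OPT\le L.
\end{equation}
Let $G^*$ be the value of the root state. It is finite, because all tables may be zero.

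The budgets in \eqref{eq:dp} give every block selected at $(X,Y)$ its own pilot slot in $X$, and $X$ lies inside the block. The user is therefore valid wherever the block is credited.

No user is credited twice at a slot $t$. Indeed, let $f$ be the end point of its current block. A credit can come only from the unique cell that has $t$ and $f$ in different children, and the table of that cell selects the block at most once.

So the counters that reach leaf $t$ are at most $\bm z(V_t)$. By \eqref{eq:sk1}, the plan has value at least $G^*-L/q$.

\subsection{The Recursion Nearly Attains the Optimum}
We show that $G^*\ge\OPT-333L/q$ for some $(\sigma,u)$. Start from an optimal plan with at most one pilot per block.

\emph{1) Removing bad pilots.} Choose $\sigma$, then $u$, uniformly at random. Independently choose a uniform residue class modulo $q$, and let $\mathcal E$ be the set of slots of the epoch in that class.

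Consider a pilot in slot $p$ whose block has end point $f$, and put $\Delta=f-p$. Its \emph{level} is the largest $j$ such that $p$ and $f$ lie in different $j$-cells. Call the pilot \emph{bad} if $j\ge1$ and $\Delta<\Gamma g_j$.

The interval $(\Delta/\Gamma,q\Delta]$ contains exactly one integer power of $q\Gamma$. It thus contains some $g_i$, $i\ge1$, for at most one value of $\sigma$. For any other $\sigma$, a bad pilot has $g_j>q\Delta$. Then $p$ and $f$ lie in different $i$-cells, where $i\le J$ is the least index with $g_i>q\Delta$. This has probability $\Delta/g_i<1/q$. So a pilot is bad with probability at most $2/q$.

Make the bad pilots and all slots of $\mathcal E$ idle. Write the original value as a sum of terms $r_kw_n$, one for each data slot and served user. A term is lost only if its slot is in $\mathcal E$, its pilot is in $\mathcal E$, or its pilot is bad. The surviving terms do not decrease, since $r_k$ is nonincreasing for $k\ge1$. Hence some outcome leaves a plan of value at least $(1-4/q)\OPT$.

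Fix this outcome, and let $\mathcal P$, $\mathcal D$ and $V_t$ denote the pilot slots, data slots and valid sets of the new plan. Since $(F-q)^+\le F^2/(4q)$, Lemma~\ref{le:basic}, \eqref{eq:norm} and \eqref{eq:sk1} give
\begin{equation}\label{eq:329}
\sum_{t\in\mathcal D}\Phi(\bm z(V_t))\ge\OPT-(4+324+1)L/q.
\end{equation}

\emph{2) Moving the pilots.} A pilot may lie in a cell that begins before its block does. To avoid this, give each pilot $p$ of level $j\ge1$ the window $[p+g_j,\,p+(q+1)g_j)$, and give each pilot of level $0$ the window $\{p\}$. We claim that the pilots can be assigned to distinct slots of $\mathcal P\cup\mathcal E$ within their windows.

The windows are intervals, so by Hall's theorem it suffices to show that each interval $A\subseteq[0,L)$ contains at least as many slots of $\mathcal P\cup\mathcal E$ as it contains windows. Among the pilots whose windows lie in $A$, at most $|\mathcal P\cap A|$ have $p\in A$. If there are others, let $g$ be their largest $g_j$. They lie in the $g$ slots just before $A$, so there are at most $g$ of them. Also $|A|\ge qg$, so $|\mathcal E\cap A|\ge g$. As $\mathcal P$ and $\mathcal E$ are disjoint, the claim follows. No slot of $\mathcal D$ is affected.

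For a pilot of level $j$, let $X$ be the $j$-cell of its new slot and $Y$ the $j$-cell of $f$. Credit its block in the $j$-cells strictly between $X$ and $Y$. For $j=0$, the credited slots are exactly the original valid interval $(p,f)$. For $j\ge1$,
\[
X\subseteq(p,\,p+(q+2)g_j),\qquad Y\subseteq(f-g_j,\,f+g_j),\qquad\Delta\ge\Gamma g_j.
\]
Thus $X<Y$ are children of the same cell, and the block belongs to the pool of $(X,Y)$. At most $(q+3)g_j$ of the $\Delta-1$ slots of $(p,f)$ are not credited. This is a fraction at most $2(q+3)/\Gamma=1/(mq^2)$.

Apply Lemma~\ref{le:cover} to each of the $m$ counters, and use \eqref{eq:sk2}. Replacing the valid users by the credited ones lowers the left side of \eqref{eq:329} by at most $2L/q$.

\emph{3) Rounding the counts.} For each pair $(X,Y)$, round the number of its blocks down to the nearest element $x(X,Y)$ of $\mathcal A$, and keep the heaviest blocks. The original number is at most $N$, so at least a fraction $1-q^{-2}$ is kept. Since the $\psi_i$ are nondecreasing, every counter retains at least that fraction. By \eqref{eq:sk2}, the total loss is at most $L/q$.

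\emph{4) Selecting greedily.} Fix $Y$ and a threshold $\theta$, and count only blocks of weight at least $\theta$. Let $\pi_X$ be their number in the pool of $(X,Y)$. Let $\nu_X$ be the number kept at pairs $(X',Y)$ with $X'\le X$, and let $\nu_X^*$ be the corresponding number for Step 2 of the scheme, run with the same table. The pools increase with $X$. Writing $X^-$ for the preceding child, we therefore have
\[
\nu_X\le\min\{\nu_{X^-}+x(X,Y),\ \pi_X\},\qquad \nu_X^*=\min\{\nu^*_{X^-}+x(X,Y),\ \pi_X\},
\]
with both sequences starting from zero. By induction, $\nu_X^*\ge\nu_X$ for all $X$ and $\theta$. The greedy selection thus has counters at least as large, and it can use the same pilot slots.

\emph{5) Rounding the counters.} These tables and pilot slots are a feasible choice in \eqref{eq:dp}, and every slot of $\mathcal D$ receives no request. The $J+1$ roundings on a path to a leaf lower each capped counter by at most $1/q$. This costs at most $L/q$.

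Adding the losses gives $G^*\ge\OPT-333L/q$. By \eqref{eq:norm} and Lemma~\ref{le:basic}, the output of S-DCA has value at least
\begin{equation}\label{eq:final}
\OPT-334L/q\ge(1-668/q)\OPT\ge(1-669/q)U^*\ge(1-\epsilon/2)U^*.
\end{equation}

\subsection{Stability and Running Time}
Let $U_i^*(\bm w)$ be the quantity $U^*$ of epoch $i$. It is a maximum of finitely many linear functions, and it has period $\Pi=\mathrm{lcm}(T_1,\dots,T_N)$ in $i$. No schedule earns more than $U_i^*$ in epoch $i$, so $\sum_{i<\Pi}U_i^*\ge\Pi L\Psi$. If $\bm\lambda\in(1-\epsilon)\mathcal C$, then by \eqref{eq:chain}
\[
(1-\epsilon/2)\Psi(\bm w)\ge\bm w\cdot\bm\lambda+\frac{\epsilon r_0}{2N}\|\bm w\|_1.
\]
By \eqref{eq:final}, Lemma~\ref{le:drift} applies with $U_i=(1-\epsilon/2)U_i^*$.

For the running time, note that $g_J\le KL$ and $J=O(\log L)$. There are $O(qKL\log N)$ choices in Step 1 and $O(JL)$ cells. There are $(q^2(J+1)+1)^m$ counter vectors and at most $|\mathcal A|^{K^2}$ tables, where $|\mathcal A|=O(q^2\log N)$. For a given cell, vector and table, the selection takes $\mathrm{poly}(K,m)\,N\log N$ operations. The inner maximum in \eqref{eq:dp} is computed for all $b\le L$ by $K$ max-plus convolutions, in $O(KL^2)$ operations.

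For fixed $\epsilon$, both $m$ and $K$ are bounded by a fixed power of $\log\log N$ as $N\to\infty$. The numbers of vectors and tables are therefore $N^{o(1)}$. The total is $L^4N^{o(1)}=N^{8+o(1)}$, which is at most $c(\epsilon)N^9$.

\section{Proof of Theorem~\ref{th:genie}}\label{ap:genie}
Put $\alpha=\epsilon/10$, $b=\alpha^3M$ and $k^*=\lfloor(1-\alpha)M\rfloor$. For large $C$, we have $\alpha^2M\ge1$ and $k^*\ge(1-2\alpha)M$. For $|S|=k\le k^*$, put $\nu=M-k+1\ge\alpha M$ and
\[
\tilde\tau_S=\tr(\bm H_S\bm H_S^\dag+b\bm I)^{-1}\le\tau_S.
\]

Let $\bm H_-$ be $\bm H_S$ without the row of user $n$. By the Schur complement formula, the corresponding diagonal entry of the inverse is the reciprocal of $b+b\bm h_n^\dag(\bm H_-^\dag\bm H_-+b\bm I)^{-1}\bm h_n$. The matrix $\bm H_-^\dag\bm H_-$ has $\nu$ zero eigenvalues, and $\E\,\tr(\bm H_-\bm H_-^\dag)^{-1}=(k-1)/\nu$. This expression therefore has mean at most
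\[
b+\nu+b(k-1)/\nu=\nu+bM/\nu\le(1+\alpha)\nu.
\]
Jensen's inequality gives $\E\tilde\tau_S\ge k/((1+\alpha)\nu)\ge k/(2M)$.

The function $s\mapsto1/(s^2+b)$ is $b^{-3/2}$-Lipschitz. By Mirsky's inequality, the ordered singular values of a matrix are a $1$-Lipschitz function of it in the Frobenius norm. So $\tilde\tau_S$ is $\sqrt k\,b^{-3/2}$-Lipschitz in $\bm H_S$. A $\beta$-Lipschitz function of i.i.d.\ $\mathcal{CN}(0,1)$ variables falls below its mean by $y$ with probability at most $e^{-y^2/\beta^2}$ \cite[Theorem 5.6]{BLM}. Hence
\[
\Pr\{\tilde\tau_S<(1-\alpha)\E\tilde\tau_S\}\le e^{-\alpha^{11}kM/4}.
\]
Call a slot \emph{exceptional} if this event occurs for some $S$ with $1\le|S|\le k^*$. There are at most $N^k$ sets of size $k$. For large $C$, a slot is thus exceptional with probability $p_0\le2Ne^{-\alpha^{11}M/4}$.

Put $c=(1+\alpha)^2/(1-\alpha)$. In any other slot, $1/\tau_S\le c(M-k)/k$ for $k\le k^*$, because $\nu\le(1+\alpha)(M-k)$. Using $\log(1+cx)\le c\log(1+x)$ and \eqref{eq:rk}, we get $R_S\le cr_k$. The case $k=1$ gives $\|\bm h_n\|^2\le c(M-1)$, and so $R_n^{\rm STC}\le cr_0$.

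If $k^*<|S|\le M$, let $S'$ consist of the $k^*$ heaviest members of $S$. Then $R_S\le R_{S'}$ and $w(S)\le w(S')/(1-2\alpha)$. Also $1-|S|/T(S)\le1-|S'|/T(S')$. Put $c'=c/(1-2\alpha)$. Outside exceptional slots, every admissible action thus has weighted rate at most $c'F(V_t)$, and every frame has weighted per-slot rate at most $c'\PF$.

In any slot, the weighted rate is at most $\|\bm w\|_1\log(1+P\Xi)$, where $\Xi=\sum_n\|\bm h_n\|^2$. By \eqref{eq:rk},
\[
\log(1+P\Xi)\le(1+2\Xi)\log(1+P/2)\le(1+2\Xi)r_0.
\]
Since $\E(1+2\Xi)^2\le(5NM)^2$, the Cauchy--Schwarz inequality and \eqref{eq:chain} bound the mean contribution of the exceptional event by $5N^2M\sqrt{p_0}\,\PF$. Under \eqref{eq:M} with $C$ large, this is at most $\alpha\PF$. Since $c'+\alpha\le1+\epsilon$, the claim for $\mathcal R$ follows.

For $\CG$, every realization of a genie-aided policy is a schedule. Its mean weighted service per slot therefore has upper limit at most $c'\Psi+\alpha\PF\le(1+\epsilon)\Psi$. Stability implies $\liminf_t\E\|\bm Q(t)\|_1/t=0$, so $\bm w\cdot\bm\lambda$ cannot exceed this upper limit.

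\section{Proof of Theorem~\ref{th:frame}}\label{ap:frame}
\emph{Lower bound.} Let $\Theta=\lceil\log N\log\log N\rceil$, $T_n=n\Theta$, $w_n=1/n$ and $A=\sum_{n\le N}1/n$. Take $M\ge N$. The persistent schedule of all users shows that the vector $\bm\lambda$ with all entries $(1-A/\Theta)r_N$ is in $\mathcal C$. It has $\bm w\cdot\bm\lambda=(1-o(1))r_N\log N$.

A useful frame whose smallest user index is $i$ has fewer than $i\Theta$ users. Their total weight is at most $\sum_{n=i}^{i+i\Theta-1}1/n\le1+\log(1+\Theta)$. So $\PF\le(1+o(1))r_1\log\log N$.

Now let $M\to\infty$ for each $N$. Then $r_N/r_1\to1$ by \eqref{eq:rk}, and Theorem~\ref{th:genie} bounds the weighted rates in $\mathcal R$ by $(1+o(1))\PF$. This proves the lower bound.

\emph{Upper bound.} Let $N$ be large, $\eta=1/\log\log N$ and $\Theta=\log N/(\log\log N)^3$. Consider a valid set $V$ with $F(V)=r_{|S|}w(S)$, $S\subseteq V$. Sort $S$ by increasing block length and cut it into groups $S_1,S_2,\dots$ as follows. If the first remaining user has block length $t_i$, then $S_i$ consists of the next $\lceil\eta t_i\rceil$ users, or of all remaining users if there are fewer.

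If $t_i\ge1/\eta$, then $1-|S_i|/t_i\ge1-2\eta$, so $r_{|S|}w(S_i)\le\PF/(1-2\eta)$. If $t_i<1/\eta$, the group is a single user and $r_{|S|}w(S_i)\le2\PF$. There are at most $\ell(V)/\eta$ groups of this second kind.

Every group except the last has $t_i\le N/\eta$ and load at least $\eta t_i/t_{i+1}$. Hence at most $\Theta\ell(V)/\eta$ of them have $t_{i+1}<\Theta t_i$, and at most $1+\log(N/\eta)/\log\Theta$ have $t_{i+1}\ge\Theta t_i$. Consequently,
\[
F(V)\le\PF\left[\frac{2+\log(N/\eta)/\log\Theta+\Theta\ell(V)/\eta}{1-2\eta}+\frac{2\ell(V)}\eta\right].
\]
This also holds when $F(V)=F(\emptyset)$.

Each pilot contributes at most one to $\sum_t\ell(V_t)$, so the time average of $\ell(V_t)$ is at most one. Therefore $\Psi\le(1+o(1))(\log N/\log\log N)\PF$, uniformly in all parameters. The region $\mathcal R$ is closed, convex and downward closed, and $\max_{\bm\lambda\in\mathcal R}\bm w\cdot\bm\lambda\ge\PF(\bm w)$. The inclusion follows by separation.

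\section{Proof of Theorem~\ref{th:pss}}\label{ap:pss}
\emph{Complexity and stability.} The recursion has $N$ stages, $O(N)$ cardinalities and $O(qN^2)$ weight values. It thus takes $O(qN^4)=O(N^2L)$ operations.

We have $r_1w^*\le2\PP$, so rounding loses at most $2\PP/q$. Also $r_{|S|}w(S)\le2N\PP$. By \eqref{eq:pers}, the plan has value at least $(1-2/q)L\PP-4N^2\PP=(1-3/q)L\PP$. Lemma~\ref{le:drift} now applies with $U_i=(1-\epsilon/2)L\PP$, by \eqref{eq:chain}. The claim about $\mathcal R$ follows from Theorem~\ref{th:genie} and $\PF\le\PP$.

\emph{Proof of \eqref{eq:e4}.} Put $\beta=1-1/T_{\min}$ and
\[
\varphi(x)=\max_{1\le y\le2}(y^2x+2y-y^2)=\begin{cases}1/(1-x),&0\le x\le1/2,\\4x,&x\ge1/2.\end{cases}
\]
Let $F(V)=r_{|S|}w(S)$ with $S\subseteq V\subseteq\mathcal N_2$, and put $\pi=\min\{1,1/(2\ell(V))\}$. Form $S'$ by keeping each member of $S$ independently with probability $\beta\pi$. Given that $n$ is kept, the mean of $1-\ell(S')$ is at least $\beta-\beta\pi\ell(V)$. Hence
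\[
\PP\ge r_{|S|}\,\E\big[(1-\ell(S'))w(S')\big]\ge\beta^2\pi(1-\pi\ell(V))F(V)=\frac{\beta^2F(V)}{\varphi(\ell(V))}.
\]
As $\varphi\ge1$, the same bound holds when $F(V)=F(\emptyset)$. It remains to show that every schedule of length $t_0$ satisfies
\begin{equation}\label{eq:sun}
\sum_{t\in\mathcal D}\varphi(\ell(V_t))\le ct_0,\qquad c=4/e.
\end{equation}

Let $y_t$ attain the maximum in $\varphi(\ell(V_t))$. Set $b_t=y_t^2$ for $t\in\mathcal D$, and $b_t=0$ for all other $t$. For a pilot $p$, let $\bar b_p$ be the average of $b_t$ over $[p,p+T^{(p)})$, where $T^{(p)}$ is the block length of its user. Then $\sum_tb_t\ell(V_t)\le\sum_p\bar b_p$.

Fix $\theta>0$. Scanning from the left, repeatedly take the interval $[p,p+T^{(p)})$ of the first uncovered pilot with $\bar b_p>\theta$. These intervals are disjoint and cover all such pilots. On each of them, $\sum_t(b_t-\theta)>0$, and every pilot slot contributes $-\theta$ to this sum. So
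\[
\theta\,\#\{p:\bar b_p>\theta\}\le\sum_{t\in\mathcal D}(b_t-\theta)^+.
\]
Dividing by $\theta$ and integrating over $\theta>c$ gives
\[
\sum_p\bar b_p\le c\,\#\{\text{pilots}\}+\sum_{t:\,b_t>c}\big(b_t\log(b_t/c)-b_t+c\big).
\]

The left side of \eqref{eq:sun} is now bounded by a charge of $c$ for each pilot and one charge for each data slot. A data slot with $y=y_t$ is charged $2y-y^2\le1$ if $y^2\le c$, and $c+2y-2y^2+y^2\log(y^2/c)$ otherwise. The latter is at most $c$ exactly when $y^2e^{2/y-2}\le c$. This function of $y$ increases on $[1,2]$ and equals $4/e$ at $y=2$. Every slot is thus charged at most $c$, which proves \eqref{eq:sun}.

\emph{Sharpness.} In the example of Section~\ref{sec:mot}, $T_{\min}=B$. By \eqref{eq:nest}, the ratio $\PP/\Psi$ has upper limit at most $e/4$ when first $M\to\infty$ and then $B\to\infty$.

\end{document}
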